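# The Almost-Everywhere Exact q-Orders of Analytic Iterations Are the Pisot and Salem Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Tapia and Whitley showed that $1+\sqrt2$ is a q-order, and not merely an r-order, of the Projected Newton Method for the symmetric eigenvalue problem. Their argument succeeds because the algebraic conjugate $1-\sqrt2$ lies in the unit disc. We prove that arithmetic of this kind is unavoidable. Let an iteration in $n$ variables be real analytic at a fixed point, with nilpotent derivative there, and let $p>1$. Suppose that for almost every nearby starting point the error quotients $e_{k+1}/e_k^{\,p}$ stay between two positive constants, which may depend on that point. Then $p$ is a Pisot or Salem number of degree at most $n$. Conversely, every Pisot or Salem number arises from a polynomial iteration in some dimension, and every one that is at least 2 arises from Newton's method at a nonsingular zero of an analytic system. More generally, the conjugates of $p$ determine how quickly the usual numerical estimate of the order can converge from almost every start.

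## 1 Introduction

In analyzing the Projected Newton Method, Tapia and Whitley (1987) proved that the errors in the eigenvector, and separately those in the eigenvalue, satisfy

$$m\le \frac{e_{k+1}}{e_k^2\,e_{k-1}}\le M. \tag{1}$$

The resulting order $1+\sqrt2$ surprised them, and they stressed that it is a q-order. This last point depends on a property of the number itself. By (1), the logarithms $a_k=\log (e_{k+1}/e_k^{1+\sqrt2})$ obey $a_k=(1-\sqrt2)a_{k-1}+O(1)$, and they stay bounded because $|1-\sqrt2|<1$.

As in Potra (1989), we say that errors $e_k\to0$ have *exact q-order* $p>1$ if

$$0<\liminf \frac{e_{k+1}}{e_k^{\,p}}\le\limsup \frac{e_{k+1}}{e_k^{\,p}}<\infty. \tag{2}$$

Not every r-order is of this kind. The iteration $(s,t)\mapsto(t,s^3t)$ has r-order $(1+\sqrt{13})/2$. The conjugate $(1-\sqrt{13})/2$ lies outside the unit disc, and (2) fails for almost every start near the origin. It is natural to ask whether another iteration could do better. A general iteration need not satisfy anything like (1), and its nonlinear terms might conceivably hold an unstable solution in check.

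We show that this cannot happen for analytic iterations. A real algebraic integer $p>1$ whose other conjugates lie in the closed unit disc is a *Salem number* if one of them lies on the circle, and a *Pisot number* otherwise. Our main result is that these are precisely the numbers for which a superlinear analytic iteration can satisfy (2) from almost every nearby start. The integers greater than one, the order $(1+\sqrt5)/2$ of the secant method, and $1+\sqrt2$ are Pisot numbers. The numbers $3/2$, $\sqrt2$ and $(1+\sqrt{13})/2$ are excluded in every dimension.

The closest earlier work concerns r-orders in two variables. Favre and Jonsson (2007) proved that a superattracting holomorphic germ of $\mathbb C^2$, with Jacobian not identically zero, has an asymptotic attraction rate that is a quadratic integer. They also proved that this rate is the r-order of almost every orbit. Gignac and Ruggiero (2014) showed that the orders of vanishing of the iterates eventually satisfy a linear recurrence. A recent preprint (arXiv:2612.16557) extends the quadratic integrality to two-dimensional regular local rings, and Abate (2011) discusses the question in higher dimensions. Dang and Favre (2021) proved a related algebraicity theorem for polynomial maps at infinity. These results concern leading-order growth, and they do not distinguish $1+\sqrt2$ from $(1+\sqrt{13})/2$.

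From Favre and Jonsson we take the idea of an invariant valuation. We also use the contraction of valuation spaces by discs (Berkovich (1990)), the approximation argument of Ein, Lazarsfeld and Smith (2003), and a growth estimate in the spirit of the construction of Green functions by Sibony (1999).

The invariant valuation gives a weighted homogeneous model of the iteration. Each other conjugate $\theta$ of $p$ produces a scaling symmetry of the model that changes $\log(e_{k+1}/e_k^p)$ by an amount of size $|\theta|^k$. Hence very few model orbits satisfy (2) when $|\theta|>1$. We transfer this conclusion to the true iteration by shadowing, with control of measure. In §2 we carry out this plan, and §3 contains some final comments.

## 2 Main result

Throughout, $f$ is real analytic near $0\in\mathbb R^n$, $f(0)=0$, and $f'(0)$ is nilpotent. After a real linear change of variables, $f$ is holomorphic near the closed unit ball $\mathbb B\subset\mathbb C^n$ and satisfies $\|f(x)\|\le\|x\|$ there. Let ord denote the order of vanishing at 0. The sequence $\operatorname{ord}f^k$ is supermultiplicative. Together with the Schwarz lemma, this gives

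$$c:=\lim_k(\operatorname{ord}f^k)^{1/k}=\sup_k(\operatorname{ord}f^k)^{1/k}>1,\qquad \|f^k(x)\|\le\|x\|^{\operatorname{ord}f^k}. \tag{3}$$

In the lemmas we assume that $c<\infty$. We write $|E|$ for Lebesgue measure, and $C$ for constants independent of the iteration indices.

The first three lemmas construct the invariant valuation. By a *valuation* we mean a function $v:\mathbb R[[x]]\to[0,\infty]$ that vanishes on nonzero constants and satisfies $v(0)=\infty$,

$$v(\phi\psi)=v(\phi)+v(\psi),\qquad v(\phi+\psi)\ge\min(v(\phi),v(\psi)),\qquad v\Big(\sum\phi_i^2\Big)=2\min v(\phi_i),$$

and $v(\mathfrak m)>0$. Here $\mathfrak m=(x_1,\dots,x_n)$, and the value of an ideal or a vector is the least value of its members. The condition on sums of squares says that $v$ is *real*. Since $v\ge v(\mathfrak m)\operatorname{ord}$, a valuation may be defined on polynomials and then extended by Taylor truncation.

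The initial forms of the elements of finite value generate the domain $\operatorname{gr}v=\bigoplus_s\{v\ge s\}/\{v>s\}$. Its transcendence degree is at most $n$. An *upper neighborhood* of $v$ is a set of valuations $w$ that contains $v$ and is defined by finitely many inequalities $w(\phi_j)>s_j$. For polynomials $\phi$ we put

$$v^{(s)}(\phi)=\min_\alpha\,[\,v(\partial^\alpha\phi)+|\alpha|s\,].$$

This is a valuation, being the value of $\phi(x+a)$ when new variables $a_i$ are given weight $s$.

A *monomial valuation* is obtained as follows. Take a birational morphism $\pi:X\to\mathbb A^n$ from a smooth affine real variety with étale coordinates $(t_1,\dots,t_r,s_1,\dots,s_{n-r})$. Suppose that $\Sigma=\{t=0\}$ is irreducible, has a real point, and is mapped to 0. Choose positive weights $\beta_1,\dots,\beta_r$, expand $\phi\circ\pi=\sum\phi_\alpha t^\alpha$ with $\phi_\alpha\in\mathbb R[\Sigma]$, and put

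$$w(\phi)=\min\{\alpha\cdot\beta:\phi_\alpha\neq0\}.$$

The initial form of $\phi$ is the sum of the terms of least weight. It is a regular function on the absolutely irreducible affine variety $Y=\Sigma\times\mathbb A^r$, of degree at most $Cw(\phi)$ in a fixed embedding. Indeed, $\phi_\alpha$ depends only on the Taylor polynomial of degree $|\alpha|$, and each differentiation in $t$ raises degrees by a bounded amount.

**Lemma 1**

(a) *Give $V=\{v:v(\mathfrak m)=1\}$ the topology of pointwise convergence. Every continuous map $\Phi:V\to V$ has a fixed point.*

(b) *If $v(\mathfrak m)<\infty$, every upper neighborhood of $v$ contains a monomial valuation $w\le v$ that agrees with $v$ on any prescribed finite set of polynomials of finite value.*

(c) *Suppose that $M<\infty$ and $v(\partial_i\phi)\ge v(\phi)-M$ for all $i$ and all polynomials $\phi$. Then $v\le M\operatorname{ord}$, and for each $\epsilon>0$ there is an upper neighborhood of $v$ on which $w\ge(1-\epsilon)v$.*

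*Proof.* (a) The space $V$ is compact. It is contractible, since $v^{(\infty)}=v$ and $v^{(1)}=\operatorname{ord}$.

Take a log resolution over $\mathbb R$, isomorphic away from 0, of finitely many $\mathfrak m$-primary ideals $\mathfrak a_j$, including $\mathfrak m$. We use the standard continuous retraction $\varrho$ of the normalized valuations, real or not, onto the finite dual complex of the exceptional divisor. It assigns to $v$ the valuation that is monomial along the smallest stratum containing the center of $v$ and has the same values on local equations of the components. Thus it preserves each $v(\mathfrak a_j)$. See Thuillier (2007) and Jonsson and Mustaţă (2012).

A point of the complex is a real valuation exactly when its stratum has a formally real function field. This property passes from the center of a real valuation to every smooth stratum containing it. Hence $\varrho(V)$ is a subcomplex contained in $V$. As a retract of $V$ it is contractible, so $\varrho\circ\Phi$ has a fixed point in it by the Lefschetz theorem.

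The closed sets $\{v:(\Phi v)(\mathfrak a)=v(\mathfrak a)\}$, for $\mathfrak m$-primary $\mathfrak a$, therefore have the finite intersection property. A point common to all of them is fixed, as one sees by taking $\mathfrak a=(\phi)+\mathfrak m^N$ with $\phi\in\mathfrak m$.

(b) Add to the prescribed set the coordinates and sufficiently long Taylor polynomials of the series defining the neighborhood. Replace $v$ by $v^{(s)}\le v$ with $s$ large, so that it is finite on nonzero polynomials. On a log resolution, each of the listed polynomials is a unit times a monomial in regular parameters $t_1,\dots,t_r$ at the center of $v$. The center has a formally real residue field, so its closure has a Zariski dense set of real points by the Artin–Lang theorem. Shrink the resolution about the center and put $\beta_i=v(t_i)$. The resulting $w$ agrees with $v$ on the list. Also $w\le v$, because the ideals $\{w\ge s\}$ of the local ring are generated by monomials.

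(c) Differentiating $\operatorname{ord}\phi$ times gives the first assertion. For the second we use the multiplier ideals $\mathcal J(\phi^\lambda)$ of a nonzero polynomial $\phi\in\mathfrak m$. By the subadditivity theorem of Demailly, Ein and Lazarsfeld (2000),

$$\phi^{\lceil \ell\lambda\rceil}\in\mathcal J(\phi^{\ell\lambda})\subset\mathcal J(\phi^\lambda)^\ell\qquad(\ell=1,2,\dots). \tag{4}$$

On a log resolution of $\phi$, choose étale coordinates $u_i$ near the center of $v$ in which $\phi$ and $\det(\partial x/\partial u)$ are units times monomials. By the definition of the multiplier ideal,

$$v(\mathcal J(\phi^\lambda))\ge\lambda v(\phi)-v(\det\partial x/\partial u)-\sum v(u_i).$$

The hypothesis extends to rational functions by the quotient rule, so $v(\det\partial u/\partial x)\ge\sum v(u_i)-nM$. Hence $v(\mathcal J(\phi^\lambda))\ge\lambda v(\phi)-nM$.

Let $\mathfrak b=\{v\ge L\}$ and $\lambda=(L+nM)/v(\phi)$. Letting $\ell\to\infty$ in (4) gives, for every $w$,

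$$w(\phi)\ge v(\phi)\,w(\mathfrak b)/(L+nM).$$

For large $L$, the condition $w(\mathfrak b)>(1-\epsilon)(L+nM)$ defines the required neighborhood. □

For a positive integer $M$ and polynomials $\phi$, define

$$(T_Mv)(\phi)=\min_\alpha\,[\,v((\partial^\alpha\phi)\circ f)+|\alpha|Mv(\mathfrak m)\,],\qquad (T_\infty v)(\phi)=v(\phi\circ f).$$

These operators act on valuations, preserve order, and commute with positive scalars. A solution of $T_Mv=\gamma v$ with $v(\mathfrak m)<\infty$ is *stable* if for every upper neighborhood $U$ there is another, $U'$, such that $\gamma^{-k}T_M^k(U')\subset U$ for all $k\ge0$.

Given such a $v$, choose polynomials $z=(z_1,\dots,z_d)$ in $\mathfrak m$ whose initial forms are a transcendence basis of $\operatorname{gr}v$, and put $b_i=v(z_i)$. Since $v$ is real, we may take $z_1=x_1^2+\dots+x_n^2$. We scale the others so that $|z_i|\le1$ on $\mathbb B$.

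**Lemma 2** *Let $v$ be a stable solution of $T_Mv=\gamma v$, where $M\le\infty$. If $w\le v$ lies in a sufficiently small upper neighborhood of $v$ and $w(z_i)=b_i$, then $\gamma^{-k}T_M^kw=v$ on $\mathbb R[z]$ for all $k$. When $M=\infty$, the $w$-initial forms of $z\circ f^{k+1}$ are algebraic over those of $z\circ f^k$. Moreover, $\gamma$ is an algebraic integer of degree at most $n$, and none of its conjugates exceeds it in modulus.*

*Proof.* Let $\mathcal G$ consist of the $x_i$, the $z_i$, and the coefficients of $z_i(f(x)+a)$ as polynomials in $a$. (Put $a=0$ if $M=\infty$.) The initial forms of the members of finite value satisfy a prime ideal $\mathfrak p$ of relations, which is weighted homogeneous and has dimension $d$. Choose finitely many homogeneous generators $R$ of $\mathfrak p$. Include, for each such member $g$, a relation $\sum_{j\le e}q_j(z)g^j$ with $q_0q_e\ne0$. Let $U$ be defined by the inequalities $w(R(\mathcal G))>\operatorname{wt}R$, together with $w(g)>\gamma\max b_i+v(\mathfrak m)$ for the members of infinite value.

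Suppose that $w\in U$ and $w=v$ on $\mathbb R[z]$. Then $w(g)=v(g)$ for each member of finite value. Otherwise the first or last term of its relation would alone have the least value, and that value would not exceed the weight. The $w$-initial forms therefore satisfy $\mathfrak p$. They have transcendence degree at least $d$, so they satisfy no further relations.

It follows that the initial forms of $z_i(f+a)$ in $(\operatorname{gr}w)[a]$ and in $(\operatorname{gr}v)[a]$ have the same degrees and the same relations. For $v$ they are algebraically independent and have degrees $\gamma b_i$, because $T_Mv=\gamma v$. Hence $\gamma^{-1}T_Mw=v$ on $\mathbb R[z]$.

The conditions $w\le v$ and $w(z_i)=b_i$ imply $w=v$ on $\mathbb R[z]$. Stability and induction now give the first assertion. The second follows from the relations for $g=z_i\circ f$.

By Lemma 1(b) we may take $w$ monomial. Every $\gamma^kb_1=(T_M^kw)(z_1)$ is then a nonnegative integer combination of $\beta_1,\dots,\beta_r$. Thus $\mathbb Z[\gamma]$ is a finitely generated group of rank at most $r\le n$. If $\theta$ is a conjugate of $\gamma$, choose a $\mathbb Q$-linear map $\chi:\mathbb R\to\mathbb C$ with $\chi(\gamma^kb_1)=\theta^k$. Then $|\theta|^k\le\gamma^kb_1\max_i|\chi(\beta_i)|/\beta_i$ for all $k$, so $|\theta|\le\gamma$. □

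**Lemma 3** *The equation $T_\infty v=cv$ has a stable solution. In particular, $c$ is an algebraic integer of degree at most $n$.*

*Proof.* For finite $M$, Lemma 1(a) applied to $v\mapsto T_Mv/(T_Mv)(\mathfrak m)$ gives $v_M\in V$ with $T_Mv_M=c_Mv_M$ and $c_M\ge1$. The definition of $T_M$ gives $c_Mv_M(\partial_i\phi)\ge c_Mv_M(\phi)-M$, so Lemma 1(c) applies. Since $c_M^{-1}T_M$ preserves the inequality $w\ge(1-\epsilon)v_M$, the valuation $v_M$ is stable.

By induction,

$$\min(v_M(\phi\circ f^k),M)\le(T_M^kv_M)(\phi)\le v_M(\phi\circ f^k).$$

Hence $\min(\operatorname{ord}f^k,M)\le c_M^k\le M\operatorname{ord}f^k$, so $c_M\le c$ and $c_M\to c$. Lemma 2 leaves only finitely many possibilities for $c_M$. We may therefore fix $M$ with $c_M=c$.

The valuations $u_k=c^{-k}T_\infty^kv_M$ now increase with $k$, and $u_k(\mathfrak m)\le M$ by (3). Their limit $v$ satisfies $T_\infty v=cv$. Given an upper neighborhood $U$ of $v$, choose $k_0$ and $\epsilon$ with $(1-\epsilon)u_{k_0}\in U$. Lemma 1(c) supplies an upper neighborhood of $v_M$, and hence of $v$, on which $w\ge(1-\epsilon)v_M$. There $c^{-k}T_\infty^kw\in U$ for $k\ge k_0$. The indices $k<k_0$ require only finitely many further inequalities. □

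We next build the model. Fix $v$ as in Lemma 3, with its polynomials $z$. Let $h_k$ be the vector of $v$-initial forms of $z\circ f^k$, and put $S=\mathbb R[h_0,h_1,\dots]$. Introduce vectors of variables $Z_k$, where $Z_{k,i}$ has weight $c^kb_i$, and write $\hat R=R(z,z\circ f,\dots)$. A homogeneous polynomial $R$ is a relation among the $h_k$ exactly when $v(\hat R)>\operatorname{wt}R$. Since $T_\infty v=cv$, the shift $\sigma h_k=h_{k+1}$ defines an injective endomorphism of $S$.

Let $w$ be a monomial valuation as in Lemma 2. The $w$-initial forms of the $z\circ f^k$ generate a domain of transcendence degree $d$. It maps onto $S$ because $w\le v$, and the map is an isomorphism because the transcendence degrees agree. Thus $S$ embeds in $\mathbb R[Y]$. In particular, its fraction field is finitely generated, say by $H=(h_0,\dots,h_{D-1})$. Let $\nu$ be the degree of this field over $\mathbb R(h_0)$.

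We call a finite sequence $\xi_0,\dots,\xi_j$ in $\mathbb R^d$ a *path* if it satisfies all the relations among $h_0,\dots,h_j$. Paths can be recognized with finitely many polynomials. Let $A_i(Z_{0,i},Z_1)$ be the irreducible homogeneous equation of $h_{0,i}$ over $\mathbb R[h_1]$, and put $A=(A_1,\dots,A_d)$. Let $\Delta(Z_0,\dots,Z_D)$ be the product of the following homogeneous polynomials, each nonzero at $(h_0,\dots,h_D)$:

- the derivatives $(\partial A_i/\partial Z_{0,i})(Z_l,Z_{l+1})$ for $l<D$;
- a common denominator for the expression of $h_D$ in terms of $H$;
- a polynomial vanishing on every component of $\{A(Z_l,Z_{l+1})=0,\ l<D\}$ other than the variety of relations among $h_0,\dots,h_D$.

The latter variety is a component by the implicit function theorem. The ideals of the components are homogeneous because the equations are. We then have the following test:

$$A(\xi_l,\xi_{l+1})=0\ \ (l<j+D),\quad \Delta(\xi_l,\dots,\xi_{l+D})\ne0\ \ (l\le j)\quad\Longrightarrow\quad \xi_0,\dots,\xi_{j+D}\text{ is a path}. \tag{5}$$

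Indeed, each block of $D+1$ consecutive terms is a path. Since the denominators do not vanish, the homomorphism $h_l\mapsto\xi_l$ extends one index at a time.

Because $\Delta(h_0,\dots,h_D)$ is algebraic over $\mathbb R[h_0]$, there is a homogeneous relation $P(Z_0)-\Delta\Delta_1$ with $P\ne0$ and $\Delta_1\in\mathbb R[Z_0,\dots,Z_D]$. We arrange that every $Z_{0,i}$ divides $P$. None of these choices depends on $w$. By stability we may now fix $w$ and $\delta>0$ such that

$$w(\hat R\circ f^k)\ge c^k(\operatorname{wt}R+\delta)\quad\text{for all }k\text{ and }R\in\{A_1,\dots,A_d,\ P-\Delta\Delta_1\}.$$

Center the coordinates $\zeta=(t,s)$ of $w$ at a real point of $\Sigma$. Rescale them so that $\pi$ maps the complex polydisc $\mathbb D_3$ of radius 3 into $\mathbb B$. They also serve as local coordinates on $Y$. Put $Q=[-1,1]^n$, and for $\Lambda>0$ define

$$x_\Lambda(\zeta)=\pi(e^{-\Lambda\beta_1}t_1,\dots,e^{-\Lambda\beta_r}t_r,s),\qquad F_{k,i}(\zeta)=e^{\Lambda c^kb_i}\,z_i(f^k(x_\Lambda(\zeta))).$$

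The maximum principle in the half-plane $\operatorname{Re}\Lambda\ge0$ gives $|g(x_\Lambda(\zeta))|\le e^{-\Lambda w(g)}\sup_{\mathbb B}|g|$. Hence on $\mathbb D_3$, with $C$ independent of $\Lambda$,

$$|F_{k,i}|\le1,\qquad \|A(F_k,F_{k+1})\|\le Ce^{-\delta\Lambda c^k},\qquad |P(F_k)|\le C|\Delta(F_k,\dots,F_{k+D})|+Ce^{-\delta\Lambda c^k}. \tag{6}$$

The terms of least weight in $F_{k,i}$ are $h_{k,i}$. Letting $\Lambda\to\infty$ shows that $|h_{k,i}|\le1$ on $\mathbb D_3$.

We shall use three classical inequalities. If $O$ and $O'$ are nonempty relatively compact open subsets of $Y(\mathbb C)$, then every regular function $\psi$ satisfies (Sadullaev (1983))

$$\sup_O|\psi|\le C^{\deg\psi}\sup_{O'}|\psi|. \tag{7}$$

If $I=[-2,2]^d$, $E\subset I$, and $a$ is a real polynomial of degree at most $N$, then (Brudnyi and Ganzburg (1973))

$$\sup_I|a|\le(4d|I|/|E|)^N\sup_E|a|. \tag{8}$$

Finally, if $g$ is holomorphic, $|g|\le e^N$ on $\mathbb D_2$, and $\sup_{\mathbb D_1}|g|\ge e^{-N}$, then

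$$\int_Q\big|\log|g|\big|\le CN. \tag{9}$$

This follows by applying the Riesz decomposition to $\log|g|-N$ one variable at a time.

**Lemma 4** *Let $\phi\in S$ be nonzero and homogeneous, and let $O\subset Y(\mathbb C)$ be nonempty, open and relatively compact. Then $\deg\sigma^k\phi\le Cc^k$ and $\big|\log\sup_O|\sigma^k\phi|\big|\le Cc^k$.*

*Proof.* The function $\sigma^k\phi$ is an initial form of weight $O(c^k)$, which bounds its degree. By (7) the choice of $O$ is then immaterial, and the upper bound holds on $\mathbb D_1$.

The maps $H$ and $\sigma H$ satisfy the same relations, so their images have the same Zariski closure $W$. By generic smoothness there are $O$ and $O'$ with $H(O')\subset(\sigma H)(O)$. Every $\psi\in S$ is a rational function of $H$, and $\sigma\psi$ is the same function of $\sigma H$. Hence $\sup_O|\sigma\psi|\ge\sup_{O'}|\psi|$. By (7),

$$\sup_O|\sigma^{k+1}\phi|\ge e^{-Cc^k}\sup_O|\sigma^k\phi|.$$

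Summing the exponents gives the lower bound. □

The next lemma says that two kinds of path are rare. The conjugates of $c$ enter in part (b).

**Lemma 5**

(a) *There is $\alpha>0$ such that, for all $j\ge0$ and $0<\eta\le1$, the initial points $\xi_0\in I$ of paths with $|P(\xi_j)|\le\eta$ form a set of measure at most $C\eta^{\alpha/c^j}$.*

(b) *Let $\theta\neq c$ be a conjugate of $c$, and let $0<\rho<1/2$. The initial points $\xi_0\in I$, with all $|\xi_{0,i}|\ge\rho$, of paths satisfying*

$$\big|\log|\xi_{J+1,1}|-c\log|\xi_{J,1}|\big|\le N$$

*form a set of measure at most $CN|\log\rho|^{d}/|q_J|$, where $q_J=\operatorname{Re}(\theta^J(\theta-c))$.*

*Proof.* (a) Put $\phi=P(h_j)$, and let $\sum_{l\le\nu}a_l(h_0)\phi^l=0$ be its irreducible equation, so that $a_0\ne0$. Intersect a general level set of $\phi$ with the preimage under $h_0$ of a general line. Bézout's inequality and Lemma 4 give $\deg a_l\le Cc^j$.

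Independently of $j$, choose a small polydisc about a general real point of $I$ over which $W$ splits into $\nu$ sheets, each lifting holomorphically to $Y$. Since $\phi$ is a rational function of $H$, the roots of $\sum a_l(\xi)T^l$ are the values of $\phi$ on these lifts, for $\xi$ outside a proper algebraic set. For the same reason, the supremum of $|\phi|$ on a fixed open part of a lift is at least its supremum on a fixed open subset of $Y$.

Lemma 4 and (9) now show that all the roots have modulus at least $e^{-Cc^j}$ on half of a fixed real cube. There $|a_l|\le e^{Cc^j}|a_0|$, so (8) gives $\sup_I|a_l|\le e^{Cc^j}\sup_I|a_0|$. A path with $|P(\xi_j)|\le\eta$ therefore has

$$|a_0(\xi_0)|\le\eta\, e^{Cc^j}\sup_I|a_0|.$$

A second application of (8) proves (a).

(b) Choose a $\mathbb Q$-linear map $\chi:\mathbb R\to\mathbb R$ with $\chi(c^kb_1)=\operatorname{Re}\theta^k$. The ideal of relations is homogeneous, so for every real $\tau$ the scaling

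$$\xi_{k,i}\mapsto e^{\tau\chi(c^kb_i)}\xi_{k,i}$$

takes paths to paths. It adds $\tau q_J$ to $\log|\xi_{J+1,1}|-c\log|\xi_{J,1}|$. Almost every $\xi_0$ begins at most $\nu$ paths of the given length. On almost every orbit of the scaling, the set in question thus corresponds to values of $\tau$ of total measure at most $2\nu N/|q_J|$. In the coordinates $\log|\xi_{0,i}|$ the scaling is a translation, and it is nontrivial because $\chi(b_1)=1$. Fubini's theorem, applied in each orthant, completes the proof. □

Our last lemma compares true orbits with paths.

**Lemma 6** *There is a constant $C_1$ with the following property. Let $K>C_1$, put $\epsilon_l=e^{-Kc^l}$, and fix a sufficiently large $\Lambda$. For every large $k$ there is a set $G\subset Q$ with $|G|\ge\frac34|Q|$ such that the sets*

$$G_j=\{\zeta\in G:\ |P(F_l(\zeta))|\ge\epsilon_l\text{ for }k\le l\le j\}\qquad(j\ge k)$$

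*satisfy:*

(a) *$G_k=G$;*

(b) *to each $\zeta\in G_j$ there corresponds a path $\xi_k,\dots,\xi_{j+D}$ with $\|\xi_l-F_l(\zeta)\|\le\epsilon_l^2$;*

(c) *the map $\Theta_j:\zeta\mapsto\xi_k$ satisfies $|\Theta_j^{-1}(E)|\le e^{C_1c^k}|E|$ for every Borel set $E\subset\mathbb R^d$.*

*Proof.* Choose $d$ of the coordinates $\zeta_i$ with respect to which the Jacobian determinant $\operatorname{Jac}h_0$ is not identically zero. Let $\phi_0$ and $\phi_1$ be the determinants of $\partial A/\partial Z_0$ and $\partial A/\partial Z_1$ at $(h_0,h_1)$. Differentiating $A(h_l,h_{l+1})=0$ shows that $\phi_1$, like $\phi_0$, is nonzero, and that

$$\operatorname{Jac}h_k=\pm\operatorname{Jac}h_0\prod_{l<k}\frac{\sigma^l\phi_0}{\sigma^l\phi_1}.$$

By Lemma 4 and (9), both $|\operatorname{Jac}h_k|$ and $|P(h_k)|$ have supremum at least $e^{-Cc^k}$ on $\mathbb D_1$. These functions are the terms of least weight in $\operatorname{Jac}F_k$ and $P(F_k)$. Such terms are Fourier averages over rotations of $t$, so $\operatorname{Jac}F_k$ and $P(F_k)$ obey the same lower bounds. By (6) and (9), the set

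$$G=\{\zeta\in Q:\ |\operatorname{Jac}F_k|\ge e^{-C_0c^k},\ |P(F_k)|\ge e^{-C_0c^k}\}$$

has measure at least $\frac34|Q|$, for some $C_0$ independent of $k$ and $\Lambda$. Taking $C_1\ge C_0$ gives (a).

Now fix $\Lambda$ with $\delta\Lambda\ge24K+4Kc/(c-1)$, and put $\rho_l=\epsilon_l^2$ and $r_l=\rho_l^4$. Let $\zeta\in G_j$. By (6),

$$|\Delta(F_l,\dots,F_{l+D})(\zeta)|\ge\epsilon_l/C\qquad(k\le l\le j). \tag{10}$$

For large $k$, each derivative $\partial A_i/\partial Z_{0,i}$ therefore has modulus at least $\rho_l$ at $(F_l(\zeta),F_{l+1}(\zeta))$, for $k\le l<j+D$.

Apply the implicit function theorem to the $d$ scalar equations, whose second derivatives are bounded. For $\xi$ within $\rho_l^3$ of $F_{l+1}(\zeta)$, the system $A(\cdot,\xi)=0$ has a unique solution $\psi_l(\xi)$ within $\rho_l^{3/2}$ of $F_l(\zeta)$. The map $\psi_l$ is holomorphic, is real on real points, and has Lipschitz constant at most $\rho_l^{-2}$. For complex $\zeta'$ within $r_l$ of $\zeta$, (6) also gives

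$$\|\psi_l(F_{l+1}(\zeta'))-F_l(\zeta')\|\le\rho_l^{-2}e^{-\delta\Lambda c^l}.$$

For $k\le l\le i\le j+D$ put $\xi_l^{(i)}=\psi_l\circ\dots\circ\psi_{i-1}\circ F_i$, so that $\xi_l^{(l)}=F_l$. On the complex ball of radius $r_i$ about $\zeta$,

$$\|\xi_l^{(i+1)}-\xi_l^{(i)}\|\le e^{-\delta\Lambda c^i}\prod_{m\le i}\rho_m^{-2}\le r_i^3,\qquad \|\xi_l^{(i+1)}-F_l\|\le2r_l^3. \tag{11}$$

These bounds follow by induction upward on $i$ and downward on $l$. The second, together with the bounded derivatives of $F_l$, keeps each composition within its domain. Put $\xi_l=\xi_l^{(j+D)}(\zeta)$. By (10), (11) and (5), this is a path, which proves (b).

If $\zeta'\in G_j$ is within $r_i$ of $\zeta$, uniqueness shows that the constructions based at $\zeta$ and at $\zeta'$ give the same $\xi_k^{(i)}(\zeta')$ and $\xi_k^{(i+1)}(\zeta')$. Hence $\xi_k^{(i+1)}-\xi_k^{(i)}$, regarded as a function on $G_j$, has Lipschitz constant at most $Cr_i^2$. For points closer than $r_i/2$ this follows from Cauchy's estimate, and for other pairs it follows directly from (11). Summing over $i$, we find that $\Theta_j-F_k$ has Lipschitz constant at most $Cr_k^2$, uniformly in $j$.

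Let $\mu=e^{-C_0c^k}$, and divide $Q$ into cubes whose side is a small fixed multiple of $\mu$. On a cube that meets $G$, the map $F_k$ multiplies distances in the $d$ chosen coordinates by at least $\mu/C$. Since $r_k^2=o(\mu)$, the same is true of $\Theta_j$ on the part of $G_j$ in that cube. Integrating over the other coordinates and summing over the cubes gives $|\Theta_j^{-1}(E)|\le(C/\mu)^{n+d}|E|$. This proves (c), with $C_1$ independent of $K$ and $\Lambda$. □

We state the main result in terms of the quotient $\log e_{k+1}/\log e_k$, by which orders are commonly estimated in experiments.

**Theorem** *Let $1\le\kappa<p$. Let $f$ be real analytic near a fixed point $x_*\in\mathbb R^n$, with $f'(x_*)$ nilpotent. Suppose that for almost every $x_0$ in a neighborhood of $x_*$ the errors $e_k=\|f^k(x_0)-x_*\|$ are nonzero and*

$$\frac{\log e_{k+1}}{\log e_k}=p+O\big((\kappa/p)^k\big), \tag{12}$$

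*where the constant may depend on $x_0$. Then $p$ is an algebraic integer of degree at most $n$, and each of its other conjugates has modulus at most $\kappa$.*

*Conversely, if $p$ is an algebraic integer whose other conjugates have modulus at most $\kappa$, these hypotheses hold for a polynomial map in some dimension. If also $p\ge2$, they hold for Newton's method at a nonsingular zero of some analytic system.*

*In particular, the exact q-orders that such iterations attain from almost every nearby start are precisely the Pisot and Salem numbers.*

*Remark.* For errors tending to zero, (12) says that $-\log e_k$ is comparable to $p^k$ and that $\log e_{k+1}-p\log e_k=O(\kappa^k)$. It is independent of the norm, and for $\kappa=1$ it is equivalent to (2). Nilpotence of $f'(x_*)$ is the usual condition for local r-superlinear convergence. No assumption is made on $\det f'$, so analytic methods with memory are included.

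The words "almost every" cannot be replaced by "some". The iteration $(s,t)\mapsto(t,s^3t)$ has exact q-order $p=(1+\sqrt{13})/2$ on the curve $t=s^p$.

The conclusion about conjugates also applies to a part of the error, such as the eigenvalue alone. Suppose that $g$ is analytic, $g(x_*)=0$, and that for almost every start $\|g(x_k)\|$ satisfies (12) and is eventually at least $e_k^N$, for a fixed $N$. Append to the state the last $L$ values of $g$, where $p^L>N$. The oldest of them dominates the error of the enlarged iteration, to which the Theorem applies.

*Proof.* We first prove the restriction on $p$, and then construct the examples.

Normalize $f$ as above, with the real unit ball inside the given neighborhood. By (3) and (12), $c\le p$, so the lemmas apply. Choose $K>C_1$ with $\alpha K>C_1$, and then fix $\Lambda$ as in Lemma 6. The Jacobian of $x_\Lambda$ is not identically zero, because $\pi$ is birational. Hence (12) holds for $x_0=x_\Lambda(\zeta)$ for almost every $\zeta\in Q$. For these starting points,

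$$F_{l,1}=e^{\Lambda b_1c^l}e_l^2. \tag{13}$$

Since every $Z_{0,i}$ divides $P$,

$$|F_{l,i}|\ge\epsilon_l/C\quad\text{on }G_j\qquad(k\le l\le j). \tag{14}$$

The points that belong to $G$ for infinitely many $k$ form a set of positive measure. For them, (13) and (14) give $-\log e_k=O(c^k)$ along a subsequence. Thus $p=c$, and by Lemma 3 it remains only to bound the conjugates.

Suppose that $\theta\ne c$ is a conjugate with $|\theta|>\kappa$. By (12) and (13) there are $N_0$ and a set $E_0\subset Q$ with $|E_0|\ge\frac34|Q|$ on which

$$|\log F_{l+1,1}-c\log F_{l,1}|\le N_0\kappa^l\quad\text{for all }l. \tag{15}$$

Let $k$ be large, so that $|G\cap E_0|\ge\frac12|Q|$. Of any two consecutive integers $J$, at least one has $|q_J|\ge|\theta|^J/C$. Choose such a $J$ between $c^{2k}$ and $c^{2k}+2$.

If $\zeta\in G_j\setminus G_{j+1}$, the path of Lemma 6 has $|P(\xi_{j+1})|\le2\epsilon_{j+1}$. It starts at the index $k$, so Lemma 5(a) applies with $j+1-k$ in place of $j$. Together with Lemma 6(c) this gives

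$$|G_j\setminus G_{j+1}|\le Ce^{(C_1-\alpha K)c^k}.$$

If instead $\zeta\in G_{k+J+1}\cap E_0$, then (14) and Lemma 6(b) show that $\xi_{l,i}/F_{l,i}$ lies between $1/2$ and 2 for $k\le l\le k+J+1$. By (15), Lemma 5(b) applies with $\rho=\epsilon_k^2$ and $N=C\kappa^{k+J}$. Adding the two contributions, we obtain

$$\tfrac12|Q|\le|G\cap E_0|\le C(J+1)e^{(C_1-\alpha K)c^k}+Ce^{C_1c^k}c^{dk}\kappa^k(\kappa/|\theta|)^J.$$

Both terms on the right tend to zero as $k\to\infty$. This contradiction proves the first part.

For the converse, let $p$ be an algebraic integer whose other conjugates have modulus at most $\kappa<p$. By a theorem of Lind (1984), an algebraic integer that exceeds the moduli of its other conjugates is the spectral radius of a primitive nonnegative integer matrix $B$. Let $x^B$ be the map with components $\prod_jx_j^{B_{ij}}$. Along an orbit that starts with small nonzero coordinates, the vector $\ell_k=(-\log|x_{k,i}|)_i$ equals $B^k\ell_0$.

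Let $m$ be the minimal polynomial of $p$. The left kernel of $m(B)$ is a rational subspace that contains the positive left eigenvector of $B$. It therefore contains an integer vector $a$ with all entries at least 2. The numbers $L_k=a\cdot\ell_k$ satisfy the linear recurrence with characteristic polynomial $m$. The roots are simple, so $L_k=\gamma p^k+O(\kappa^k)$ with $\gamma>0$. By primitivity, $\ell_k/L_k$ tends to a positive vector that is independent of the start. Now put

$$f(x,y_1,\dots,y_N)=(x^B,\ x^a,\ y_1^{\,\omega},\dots,y_{N-1}^{\,\omega}),$$

with $\omega=1$. Then $f'(0)$ is nilpotent, and $-\log|y_{k,i}|=\omega^{i-1}L_{k-i}$ for $k\ge i$. Since $\omega<p$, a sufficiently large fixed $N$ makes $y_N$ dominate all the other coordinates for large $k$. Hence (12) holds almost everywhere near 0.

For Newton's method and $p=2$, take the equation $x+x^2=0$. If $p>2$, there is a positive integer vector $u$ with $Bu\ge2u$. Under this condition, state splitting replaces $B$ by a primitive nonnegative integer matrix with the same spectral radius and all row sums at least 2; see Adler, Coppersmith and Hassner (1983) or §5.4 of Lind and Marcus (1995). With this matrix and $\omega=2$, the construction gives $f'(0)=0$.

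The vector field $x-f(x)$, where $x$ now denotes all the variables, has the identity as its linear part. By Poincaré's linearization theorem there is a real analytic $\Psi$ with $\Psi(0)=0$, with $\Psi'(0)$ the identity, and with $\Psi'(x)(x-f(x))=\Psi(x)$. Thus $f(x)=x-\Psi'(x)^{-1}\Psi(x)$ is Newton's method for $\Psi=0$. □

## 3 Conclusion

The inequality $|1-\sqrt2|<1$ appears in the work of Tapia and Whitley as a convenient step in a proof. The Theorem shows that no argument could establish an exact q-order for an analytic iteration, from almost every nearby start, unless the other conjugates of that order lay in the closed unit disc. In two variables the only candidates below 3 are $(1+\sqrt5)/2$, $2$, $1+\sqrt2$, $(3+\sqrt5)/2$ and $1+\sqrt3$. Thus $1+\sqrt2$ is the smallest superquadratic possibility of degree two.

Our proof needs the hypothesis in a particular region near the solution, selected by the valuation $w$. We do not know whether an arbitrary set of starting points of positive measure would suffice. The proof also uses both bounds in (2), and it does not apply to iterations that fail to be analytic at the solution, such as most quasi-Newton methods.
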